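# What Localised Surrogate Chains Sample When Their Normalisation Is Estimated

Claude

*Autonomous unpublished manuscript*

Labels: *Markov Chain Monte Carlo, Surrogates, Noisy Metropolis–Hastings, Penalty Method*

**Abstract.** The DART sampler of Kutri and Scheichl proposes from a tempered and localised surrogate density. Its acceptance probability contains a ratio of normalisation constants, which is exact in the mixing theorem and estimated from $n$ inner draws in the implementation. We determine what the chain with the estimated ratio samples. For strongly log-concave targets in dimension $d$, under strong localisation, its invariant measure is close in total variation to $\pi^{\chi}\tilde\pi^{1-\chi}$. Here $\pi$ is the target, $\tilde\pi$ is the surrogate, and the explicit exponent $\chi$ depends on neither. With the importance sampling estimator, the chain samples the surrogate until $\log n$ reaches $d/2$. With the default cumulant estimator, $\chi$ passes from $0$ to $1$ on the scale $n\asymp d^2$. On that scale, counting the proposal among the draws turns $\chi$ into $2-\chi$, and giving it half weight yields $\chi=1$. A simpler estimator attains $\chi=1$ with $n\asymp d$. This order is optimal among estimators that use only the relative positions of the draws and are consistent on affine potentials.

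## 1. Motivation

Suppose that a measure $\Pi$ on $\mathbb R^d$ has density $\pi\propto e^{-f}$, that $f$ is expensive, and that a cheap approximation $g$ is available. Surrogate transitions [Liu01] and delayed acceptance [CF05, Lyk+23] explore with $g$ and correct with $f$. Their appeal is that an error in $g$ costs efficiency but causes no bias.

Kutri and Scheichl [KS26] recently introduced a localised method of this kind, Delayed Acceptance with Regularisation and Tempering (DART). From the state $x$, it proposes a draw $z$ from the measure $\Pi_x$ with density

$$\pi_x(z)=N_x^{-1}\exp\Big(-\theta g(z)-\frac\gamma2|z-x|^2\Big).\tag{1.1}$$

For condition number $\kappa\le d$, they prove that the choice $\theta=1/2$, $\gamma\asymp Ld$ mixes in $\mathcal O(\kappa d)$ steps from a warm start, where $L$ is the smoothness constant.

That theorem uses the exact ratio $N_z/N_x$, which is generally unavailable unless $g$ is quadratic. The implementation estimates it from the states of the inner chain that generates the proposal. Two estimators are given in [KS26, Section 3.2], and their errors are compared empirically. We ask: **which distribution does DART sample when these estimators are used?**

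The theory of noisy Metropolis–Hastings chains [AFEB16, MLR16, MRS20, NR21], surveyed in [RSQ24], does not answer this. It bounds the bias in terms of the one-step error, amplified by the relaxation time. In our setting the error in the log ratio is of order one or larger, and the relaxation time grows with $d$. Such bounds are then uninformative, and they do not identify the perturbed measure.

Several older ideas come closer. Ceperley and Dewing [CD99] showed that Gaussian noise of variance $\sigma^2$ in the log ratio is compensated exactly by a penalty $\sigma^2/2$, and argued that this rule is nearly optimal. That uncompensated noise can act as a temperature is known in annealing [BFB03] and in minibatch sampling [LW17]. The proposal (1.1) with $\theta=1/2$ is locally balanced for the surrogate in the sense of Zanella [Zan20]. We use all three ideas.

### Our Contributions

The first contribution identifies the invariant measure. Let $\Pi^{(\chi)}$ have density proportional to $e^{-f_\chi}$, where

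$$f_\chi=\chi f+(1-\chi)g .$$

Thus $\chi=1$ gives the target and $\chi=0$ gives the surrogate. In each of the following cases, the chain samples $\Pi^{(\chi)}$ up to a total variation error $\mathcal O(\sqrt{\kappa Ld/\gamma})$.

| Estimator | Draws $n$ | Exponent $\chi$ |
|---|---|---|
| Importance sampling | $n\le e^{(1/2-\tau)d}$ | $0$ |
| Cumulant | $n\lesssim d^2$ | $\chi_0(d/\sqrt{2n})\in(0,1)$ |
| Cumulant, proposal counted | $n\asymp d^2$ | $2-\chi_0(d/\sqrt{2n})$ |
| Cumulant, proposal at half weight | $n\asymp d^2$ | $1$ |
| Penalised mean | $n\asymp d$ | $1$ |

The function $\chi_0$ is given in (3.1). The bounds are non-asymptotic and need no product structure or third derivatives. To our knowledge, they are the first results on the invariant measure of DART with an estimated ratio.

The second contribution is the optimal order of $n$. The last row uses a penalty of Ceperley–Dewing type and reduces the number of draws from $d^2$ to $d$. We prove a matching lower bound for estimators that use only the relative positions of the draws and are consistent on affine potentials.

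Section 2 fixes notation and defines the chains. Section 3 states the results and discusses their use. Section 4 contains the proofs, and Appendix A lists the standard facts on which they rely.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_{\rm TV}\in[0,1]$ for total variation distance. Relative entropy is $\mathrm{KL}$, and $\mu(F)=\int F\,d\mu$. The standard normal distribution function is $\Phi$. For numbers $y_1,\dots,y_n$, the sample mean is $\bar y$ and the unbiased sample variance is $\operatorname{var}(y)$.

The symbols $c,C,\lesssim,\asymp$ hide constants that depend at most on the parameter $K$ or $\tau$ of the statement at hand.

### 2.2. DART with an Estimated Ratio

Throughout, $\theta=1/2$ and $\alpha(t)=\min\{1,e^{-t}\}$. At the state $x$, draw $z,v_1,\dots,v_n$ independently from $\Pi_x$ and form an estimate $\hat\Lambda$ of $\log(N_z/N_x)$. Move to $z$ with probability $\alpha(\hat A)$, where

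$$\hat A=f(z)-f(x)-\tfrac12\big(g(z)-g(x)\big)+\hat\Lambda .\tag{2.1}$$

Otherwise remain at $x$. Denote the transition measure by $\hat{\mathcal T}_x$. The exact value $\hat\Lambda=\log(N_z/N_x)$ gives the $\Pi$-reversible transition $\mathcal T_x$ of [KS26]. Exact independent draws idealise the effectively independent states assumed there, and isolate the effect of estimation.

Put $\ell(v)=\gamma\langle v-\frac{x+z}2,\,x-z\rangle$ and $\ell_i=\ell(v_i)$, so that $N_z/N_x=\Pi_x(e^{-\ell})$. The importance sampling and cumulant estimators of [KS26] are

$$\hat\Lambda_{\rm IS}=\log\Big(\frac1n\sum_{i=1}^n e^{-\ell_i}\Big),\qquad \hat\Lambda_{\rm G}=-\bar\ell+\tfrac12\operatorname{var}(\ell).$$

The proposal is itself a state of the inner chain, so an implementation may or may not count it among the draws. We therefore give it a weight $w\in[0,1]$ and define

$$\bar\ell_w=\frac{\sum_i\ell_i+w\ell(z)}{n+w},\qquad \hat\Lambda_{{\rm G},w}=-\bar\ell_w+\frac{\sum_i(\ell_i-\bar\ell_w)^2+w(\ell(z)-\bar\ell_w)^2}{2(n+w-1)} .$$

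The weight $w=0$ gives $\hat\Lambda_{\rm G}$, and $w=1$ gives $\hat\Lambda_{\rm G}$ applied to all $n+1$ points. Finally, we introduce the *penalised mean estimator*

$$\hat\Lambda_{\rm P}=-\bar\ell+\frac\gamma2\Big(1+\frac1n\Big)|z-x|^2 .$$

## 3. The Effect of Estimation Noise

We begin with a heuristic, which the proofs do not use. Write $r=f-g$. A typical proposal has $\gamma|z-x|^2\approx d$, so each $\ell_i$ has variance close to $d$, however large $\gamma$ is. The cumulant estimator therefore has standard deviation close to

$$\sigma=d/\sqrt{2n}.$$

Moreover, $\ell(z)$ lies at distance about $d$ from $\bar\ell$. Counting it with weight $w$ adds about $wd^2/(2n)=w\sigma^2$ to the estimate. For large $\gamma$, this suggests

$$\hat A\approx r(z)-r(x)+W_*,\qquad W_*\sim\mathcal N(w\sigma^2,\sigma^2).$$

The increment of $r$ is small compared with the noise. Hence only the slope at zero of $\alpha_*(t)=\mathbb E\,\alpha(t+W_*)$ matters. With $\chi=-2\alpha_*'(0)/\alpha_*(0)$, accepted moves have density roughly proportional to $e^{-\chi r(z)/2}\pi_x(z)$. This is the locally balanced proposal for $e^{-f_\chi}$.

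The exponent can be computed exactly. Let $\Psi(t)=e^{t^2/2}\Phi(-t)$, a decreasing function. Gaussian integration gives

$$\Pr(W_*\le0)=e^{-w^2\sigma^2/2}\Psi(w\sigma),\qquad \mathbb E[e^{-W_*};W_*>0]=e^{-w^2\sigma^2/2}\Psi((1-w)\sigma).$$

The second quantity is $-\alpha_*'(0)$, and the sum of the two is $\alpha_*(0)$. So the exponent is

$$\chi_w(\sigma)=\frac{2\,\Psi((1-w)\sigma)}{\Psi((1-w)\sigma)+\Psi(w\sigma)} .\tag{3.1}$$

In particular, $\chi_{1-w}=2-\chi_w$ and $\chi_{1/2}=1$.

### 3.1. The Invariant Measure of DART

**Condition 3.1.** The potentials are twice continuously differentiable and satisfy

$$\lambda\mathbb I\preceq\nabla^2f,\ \nabla^2g\preceq L\mathbb I,\qquad \sup_{x}|\nabla f(x)-\nabla g(x)|^2\le L ,$$

with $\lambda>0$. The localisation satisfies $\gamma\le\lambda d^2$.

Let $x^\star$ minimise $f$, and put

$$\kappa=L/\lambda,\qquad \mathcal K=\{x:|x-x^\star|\le3\sqrt{d/\lambda}\},\qquad \mathcal E=\sqrt{\kappa Ld/\gamma}.$$

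The gradient bound is the fidelity condition of [KS26] for $\kappa\le d$, imposed on $\mathbb R^d$ instead of $\mathcal K$. For bounded $\kappa$, the error $\mathcal E$ is small when the constant in their choice $\gamma\asymp Ld$ is large.

**Definition 3.2** – *Sampled Measure* –
The chain *samples $\Pi^{(\chi)}$ with constant $C$* if the following hold whenever $C\mathcal E\le1$.

1. It has a unique invariant probability measure $\hat\Pi$, converges to it from every initial state, and $\|\hat\Pi-\Pi^{(\chi)}\|_{\rm TV}\le C\mathcal E$.
2. From every initial state in $\mathcal K$, its law after $k$ accepted moves is within $C\mathcal E$ of $\Pi^{(\chi)}$ in total variation, for all $k\ge C(\gamma/\lambda)\log d$.
3. Its acceptance rate at every state in $\mathcal K$ is at least $1/C$.

**Theorem 3.3**
*Assume Condition 3.1 and let $K\ge1$. Suppose that either*

*(a) $w=0$ and $3\le n\le Kd^2$, or*

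*(b) $w\in[0,1]$ and $d^2/K\le n\le Kd^2$.*

*Put $\chi=\chi_w(d/\sqrt{2n})$. If $w>1/2$, assume also that $f_\chi$ is $\lambda$-strongly convex. Then DART with $\hat\Lambda_{{\rm G},w}$ samples $\Pi^{(\chi)}$ with a constant depending only on $K$.*

For $w\le1/2$ we have $\chi\le1$, and the convexity of $f_\chi$ is automatic. Some values of the exponent follow.

| $n/d^2$ | $0.005$ | $0.05$ | $0.5$ | $5$ | $50$ |
|---|---|---|---|---|---|
| $w=0$ | $0.15$ | $0.38$ | $0.69$ | $0.88$ | $0.96$ |
| $w=1$ | $1.85$ | $1.62$ | $1.31$ | $1.12$ | $1.04$ |

**Corollary 3.4.** *Let $g=\frac L2|x|^2$ and $f=\frac L2|x-x^\star|^2$ with $L|x^\star|^2=1$, and use $\hat\Lambda_{\rm G}$ with $n\ge3$. Let $d\to\infty$ with $Ld\ll\gamma\le Ld^2$ and $d/\sqrt{2n}\to\sigma\in(0,\infty]$. Then*

$$\|\hat\Pi-\Pi\|_{\rm TV}\to2\,\Phi\Big(\frac{1-\chi_0(\sigma)}2\Big)-1,\qquad\text{where }\chi_0(\infty)=0 .$$

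Indeed, here $\Pi^{(\chi)}=\mathcal N(\chi x^\star,L^{-1}\mathbb I)$ and $\mathcal E\to0$. The limit is about $0.38$ for $n\ll d^2$, and it is asymptotic to $\sigma/(2\pi)$ as $\sigma\to0$. The bias is thus of first order in the standard deviation of the estimator. In this limit, accuracy $\delta$ requires $n\asymp d^2/\delta^2$.

**Theorem 3.5**
*Assume Condition 3.1, let $\tau\in(0,1/2)$, and use $\hat\Lambda_{\rm IS}$.*

*(i) If $n\le e^{(1/2-\tau)d}$, then DART samples the surrogate measure $\Pi^{(0)}$ with a constant depending only on $\tau$.*

*(ii) If $n\ge e^{(1/2+\tau)d}$ and $C\mathcal E\le1$, then $\sup_{x\in\mathcal K}\|\hat{\mathcal T}_x-\mathcal T_x\|_{\rm TV}\le Ce^{-cd}$, with constants depending only on $\tau$.*

The location of this threshold agrees with the sample size rule of Chatterjee and Diaconis [CD18], since $\mathrm{KL}(\Pi_z\|\Pi_x)\approx d/2$. Part (i) describes the chain below the threshold. It accepts almost every proposal and mixes quickly, so its trace gives no sign that the target is being ignored.

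### 3.2. Practical Aspects

Theorem 3.3 already gives one remedy: count the proposal with weight $1/2$. Its contribution then supplies the Ceperley–Dewing penalty. A cheaper remedy is to drop the sample variance, which causes most of the noise.

**Theorem 3.6**
*Assume Condition 3.1 and let $d/K\le n\le Kd$. Then DART with $\hat\Lambda_{\rm P}$ samples $\Pi$ with a constant depending only on $K$.*

To state the converse, call an estimator *positional* if it is a measurable, possibly randomised, function of $(z-x,v_1-x,\dots,v_n-x)$. It may depend on $\gamma$, $d$ and $n$, but not otherwise on $f$ or $g$. All estimators of Section 2.2 are positional.

For affine $f$ and $g$, the resulting chain is well defined and translation invariant. One step therefore multiplies the non-integrable density $e^{-f_\chi}$ by a constant. We say that the estimator *has exponent $\chi$* if this constant is $1+o(|\nabla f|^2+|\nabla g|^2)$ as the gradients tend to zero. Exponent $1$ is what we mean by consistency on affine potentials.

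**Theorem 3.7**
*If a positional estimator has exponent $\chi\in(0,2)$, then its acceptance rate for constant $f$ and $g$ is at most*

$$\Big(1+\frac{\chi^2}{4n}\Big)^{-d/2}.$$

*The estimator $\hat\Lambda_{\rm P}$ has exponent $1$, and its acceptance rate for constant $f$ and $g$ is at least $2\Phi(-\sqrt{d/(4n)})$.*

For $\chi=1$ and $1\ll n\ll d$, both bounds equal $\exp(-(1+o(1))\,d/(8n))$. Within this class, any fixed amount of correction towards the target, at a fixed acceptance rate, requires $n\gtrsim d$.

**Remark 3.8.** The lower bound does not apply if $g$ is evaluated at further points. For example, draw $u\sim\Pi_z$ and take $\hat\Lambda=\frac12(g(u+x-z)-g(u))$. Then (2.1) is the Metropolis rule for the density $\pi(x)\pi_x(z)\pi_z(u)$ and the volume-preserving involution $(x,z,u)\mapsto(z,x,u+x-z)$. The product $N_xN_z$ cancels, and the chain is exactly $\Pi$-reversible. This is a translated form of the exchange algorithm [MGM06]. It requires a second inner run, centred at the proposal.

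**Remark 3.9.** Our results do not contradict [KS26, Theorem 3.4], which uses the exact ratio. They concern strong localisation and independent draws. They do not cover correlated inner states, or the much smaller values of $\gamma$ used in the experiments of [KS26].

## 4. Proofs

We first show that a first-order expansion of the acceptance probability determines the invariant measure. We then establish this expansion for each estimator.

The first part uses the entropy inequality of Ascolani, Lavenant and Zanella [ALZ24, Theorem 3.1]. We need the case of two blocks, with smooth part $\frac m2(|x|^2+|z|^2)+\frac12|x-z|^2$ and a separable convex remainder. The blockwise condition number is then $(1+m)/m$.

**Proposition 4.1.** *Let $\phi:\mathbb R^d\to\mathbb R$ be $m$-strongly convex, and let $P^0$ have density proportional to $\exp(-\phi(x)-\phi(z)-\frac12|x-z|^2)$. For every probability measure $Q$ on $\mathbb R^{2d}$, with subscripts denoting marginals,*

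$$\mathrm{KL}(Q_1\|P^0_1)+\mathrm{KL}(Q_2\|P^0_2)\le\Big(2-\frac m{1+m}\Big)\mathrm{KL}(Q\|P^0).$$

Put $\varepsilon=L/\gamma$ and rescale space by $\sqrt\gamma$. From now on

$$\gamma=1,\qquad L=\varepsilon,\qquad \lambda=\varepsilon/\kappa,\qquad |\nabla r|^2\le\varepsilon,\qquad \mathcal E^2=\kappa\varepsilon d .$$

Except in Section 4.5, we may assume that

$$\kappa d^{-2}\le\varepsilon\le c_0/(\kappa d),\tag{4.1}$$

where $c_0$ is as small as we wish in terms of $K$ or $\tau$. In particular, $d\ge\kappa^2/c_0$ is large.

Let $\varphi=(g-\min g)/2$ and $q=q(x)=|\nabla\varphi(x)|^2$. Strong convexity and smoothness give

$$(\varepsilon/\kappa)\,\varphi\le q\le\varepsilon\varphi .\tag{4.2}$$

The minimisers of $f$ and $g$ are at distance at most $\sqrt L/\lambda\le\sqrt{d/\lambda}$. Hence $\varphi\le4\kappa d$ and $q\le1$ on $\mathcal K$.

### 4.1. Properties of a Single Proposal

Fix $x$, let $z\sim\Pi_x$, and write

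$$\Delta=z-x,\quad s=|\Delta|,\quad b=\mathbb E\Delta,\quad Y=\Delta-b,\quad \Sigma=\mathbb E\,YY^\top,\quad \rho=r(z)-\mathbb E\,r(z).$$

Let $\mathcal G$ be the event $d/2\le s^2\le2d$. For $j\in\{0,1\}$, define

$$R_j=\varphi(z)-\varphi(x)+\langle b,\Delta\rangle-\tfrac j2\Delta^\top(\mathbb I-\Sigma)\Delta,\qquad B_j=r(z)-r(x)+R_j .$$

**Lemma 4.2.** *The following hold for every $x$.*

*(a) We can write $Y=\xi+\zeta(\xi)$, where $\xi\sim\mathcal N(0,\mathbb I)$, the map $\xi\mapsto Y$ is $1$-Lipschitz, and $\zeta$ is centred and $(\varepsilon/4)$-Lipschitz. Moreover, $0\preceq\mathbb I-\Sigma\preceq\varepsilon\mathbb I$ and $|b|\le2\sqrt q+\varepsilon\sqrt d$.*

*(b) The relative entropy of $\Delta$ with respect to $\mathcal N(0,\mathbb I)$ is at most $\frac12\mathbb E\,q(z)\lesssim q+\varepsilon^2d$. For a unit vector $u$, that of $\langle u,Y\rangle$ with respect to $\mathcal N(0,1)$ is at most $\varepsilon^2$.*

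*(c) The variable $\rho$ is sub-Gaussian with variance proxy $\varepsilon$, and*

$$|\mathbb EB_j|\lesssim\sqrt{\varepsilon q}+\varepsilon(d+q),\qquad \|B_j-\mathbb EB_j-\rho\|_4\lesssim\varepsilon\sqrt{d+q},\qquad \mathbb E|B_j|\lesssim1+q/d .$$

*(d) If $q\le\sqrt d$, then $\Pr(|s-\sqrt d|>C+t)\le2e^{-t^2/2}$ for $t\ge0$, and $|B_j|\lesssim1$ on $\mathcal G$.*

**Proof.** (a) The potential of $\Pi_x$ has Hessian between $\mathbb I$ and $(1+\varepsilon/2)\mathbb I$. Apply (A1) to the optimal transport map from $\mathcal N(0,\mathbb I)$ to the law of $Y$, and to its inverse. The symmetric Jacobian of this map lies between $(1-\varepsilon/4)\mathbb I$ and $\mathbb I$. This gives the representation and, by the Poincaré inequality, the bounds on $\Sigma$.

Integration by parts gives $b=-\mathbb E\nabla\varphi(z)$, as in [KS26, (3.1)]. Hence

$$|b+\nabla\varphi(x)|\le\tfrac\varepsilon2\,\mathbb Es\le\tfrac\varepsilon2(|b|+\sqrt d),\tag{4.3}$$

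which bounds $|b|$. In particular, $\mathbb Es^2\lesssim d+q$.

(b) The score of $\Delta$ relative to the Gaussian is $-\nabla\varphi(z)$, and $\mathbb E|\nabla\varphi(z)|^2\le|b|^2+\varepsilon^2d$. The relative score of $\langle u,Y\rangle$ is a conditional expectation of $-\langle u,\nabla\varphi(z)+b\rangle$. This variable is centred and has variance at most $\varepsilon^2/4$. Both claims follow from the Gaussian log-Sobolev inequality.

(c) The function $r$ is $\sqrt\varepsilon$-Lipschitz, so (A2) gives the claim on $\rho$. Taylor's formula and (4.3) give

$$|\mathbb E\,r(z)-r(x)|\le\sqrt\varepsilon\,|b|+\tfrac\varepsilon2\,\mathbb Es^2,\qquad |R_j|\le\varepsilon s\,(s+\mathbb Es).\tag{4.4}$$

This bounds $\mathbb EB_j$. Next, $B_j-\mathbb EB_j-\rho=R_j-\mathbb ER_j$, and

$$\nabla_zR_j=\nabla\varphi(z)-\mathbb E\nabla\varphi(z)-j(\mathbb I-\Sigma)\Delta$$

has $L^4$ norm $\lesssim\varepsilon\sqrt{d+q}$. Now apply (A2). The bound on $\mathbb E|B_j|$ follows because $\varepsilon\le1/d$.

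(d) Here $\mathbb Es^2=|b|^2+\operatorname{tr}\Sigma=d+\mathcal O(\sqrt d)$. Since $s$ is $1$-Lipschitz, $\mathbb Es=\sqrt d+\mathcal O(1)$ and (A2) gives the tail bound. The last claim follows from (4.4) and $|r(z)-r(x)|\le\sqrt\varepsilon\,s$. ∎

### 4.2. From the Acceptance Probability to the Invariant Measure

Write $a(x,z)=\mathbb E[\alpha(\hat A)\mid z]$ and $\bar a(x)=\mathbb E\,a(x,z)$. For the estimators of Section 2.2, $a$ is positive and, by dominated convergence, continuous.

**Proposition 4.3.** *Let $\chi\in[0,2]$, let $f_\chi$ be $\lambda$-strongly convex, and let $a$ be positive and continuous. Suppose that the following hold for some $K\ge1$.*

*(H1) For all $x$, $\ \bar a(x)\ge e^{-K(1+q/d)}$.*

*(H2) There is a measurable $S:[0,\infty)\to[1/K,1]$ such that, for each $x$ with $q\le\sqrt d$, some number $c_x$ satisfies $|c_x-1|\le K\sqrt{\varepsilon d}$ and*

$$\big\|a(x,z)-c_xS(s)(1-\chi\rho/2)\big\|_2\le K\Big(\varepsilon\sqrt d+\frac{\sqrt q+q}d\Big).$$

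*Then the chain samples $\Pi^{(\chi)}$ with a constant depending only on $K$.*

**Proof.** Property 3 of Definition 3.2 follows from (H1). Since $\varepsilon d\ge1/d$, (H2) implies

$$\|a(x,z)-S(s)\|_2\lesssim\sqrt{\varepsilon d}\qquad\text{if }q\le\sqrt d.\tag{4.5}$$

We study the chain of accepted moves, with transition measures $\hat J_x(dz)=a(x,z)\Pi_x(dz)/\bar a(x)$. Let $\mu_k$ be its law after $k$ steps from $x_0\in\mathcal K$.

*Step 1: a drift condition.* Put $h(y)=\varphi(x+y)-\varphi(x)$ and $Z=\mathbb Ee^{-h(\xi)}$, where $\xi\sim\mathcal N(0,\mathbb I)$. The law of $\Delta$ has density $e^{-h}/Z$ with respect to that of $\xi$. Also

$$\langle\nabla\varphi(x),y\rangle\le h(y)\le\langle\nabla\varphi(x),y\rangle+\varepsilon|y|^2/4 .\tag{4.6}$$

Gaussian integration gives $e^{q/3-1}\le Z\le e^{q/2}$.

If $q\ge q_0:=4(K+2)$, then (H1) and $d\ge12K$ give

$$e^{-\varphi(x)}\hat J_x(e^\varphi)\le\frac1{\bar a(x)Z}\le e^{K+1-q/4}\le e^{-1}.$$

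Now let $q\le q_0\le\sqrt d$, so that $Z\asymp1$ and $\bar a\asymp1$. By (4.6) and the symmetry of $\xi$,

$$\begin{aligned}Z\,\mathbb E\big[S(s)(e^{h(\Delta)}-1)\big]&=\mathbb E\big[S(|\xi|)(1-e^{-h(\xi)})\big]\\&\le\mathbb E\Big[S(|\xi|)\big(1-e^{-\varepsilon|\xi|^2/4}\cosh\langle\nabla\varphi(x),\xi\rangle\big)\Big]\le\frac{\varepsilon d}4-\frac q{4K}.\end{aligned}$$

The last step uses $1-e^{-t}\cosh v\le t-e^{-t}v^2/2$ and $(1+\varepsilon/2)^{-d/2-1}\ge1/2$. The same change of measure gives

$$\|e^{h(\Delta)}-1\|_2^2\le Z^{-1}\,\mathbb E\big[h(\xi)^2e^{|h(\xi)|}\big]\lesssim q+(\varepsilon d)^2 .$$

By (4.5), replacing $S(s)$ by $a(x,z)$ in the previous estimate costs at most $C\sqrt{\varepsilon d}\,(\sqrt q+\varepsilon d)$. Young's inequality absorbs this. Combining the two cases, for all $x$,

$$\hat J_x(e^\varphi)\le\big(1-c_1\min\{q,1\}+C_1\varepsilon d\big)\,e^{\varphi(x)} .$$

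We may assume $2C_1\varepsilon d/c_1\le1$. On the compact set $\mathcal C=\{q\le2C_1\varepsilon d/c_1\}$, (4.2) gives $\varphi\le C_2\kappa d$. Therefore

$$\hat J_x(e^\varphi)\le(1-C_1\varepsilon d)\,e^{\varphi(x)}+2C_1\varepsilon d\,e^{C_2\kappa d}\,\mathbf 1_{\mathcal C}(x).$$

The transition density is positive and continuous, so $\mathcal C$ is a small set. By [MT09, Theorem 15.0.1], the chain $\hat J$ has a unique invariant probability measure $\hat\nu$ and converges to it in total variation from every state. In particular, it is Harris recurrent.

Iterating the drift inequality gives $\mu_k(e^\varphi)\le e^{C\kappa d}$ for all $k$. On $\{q>1\}$, (4.2) and (H1) give $\varphi>1/\varepsilon$ and $1/\bar a\lesssim e^{\varphi/2}$. With Jensen's inequality and (4.1), we obtain

$$\mu_k(q)\lesssim\kappa\varepsilon d,\qquad \mu_k\big(\bar a^{-1}\mathbf 1_{q>1}\big)\lesssim e^{C\kappa d-1/(2\varepsilon)}\lesssim\varepsilon^2 .\tag{4.7}$$

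Both bounds pass to $\hat\nu$ by truncation and monotone convergence.

*Step 2: a reversible reference chain.* Let $P$ be the symmetric probability measure with density proportional to

$$S(|z-x|)\exp\big(-\tfrac12f_\chi(x)-\tfrac12f_\chi(z)-\tfrac12|z-x|^2\big).$$

Write $P(dx,dz)=\nu(dx)J_x(dz)$. Then $J_x$ is proportional to $a^0\,\Pi_x$, where $a^0=c_xS(s)e^{-\chi\rho/2}$. Here we take $c_x=1$ if $q>1$. The inequalities $\log t\le t-1$ and $t\log t-t+1\le(t-1)^2$ give

$$\mathrm{KL}(\hat J_x\|J_x)\le\frac1{\bar a}\,\mathbb E\Big[a\log\frac a{a^0}-a+a^0\Big]\le\frac1{\bar a}\,\mathbb E\,\frac{(a-a^0)^2}{a^0}.$$

The last integrand is at most $1/a^0+a^0\lesssim e^{|\rho|}$. Hence $\mathrm{KL}(\hat J_x\|J_x)\lesssim1/\bar a(x)$ for all $x$.

For $q\le1$ we can do better. The event $|\rho|>1$ contributes at most $C\,\mathbb E[\rho^4e^{|\rho|}]\lesssim\varepsilon^2$. On its complement, $a^0\asymp1$ and $a^0=c_xS(s)(1-\chi\rho/2)+\mathcal O(\rho^2)$. So (H2) gives $\mathrm{KL}(\hat J_x\|J_x)\lesssim\varepsilon^2d+q/d^2$. By (4.7) and (4.1),

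$$e_k:=\int\mathrm{KL}(\hat J_x\|J_x)\,\mu_k(dx)\lesssim\varepsilon^2d+\kappa\varepsilon/d\lesssim\varepsilon^2d .\tag{4.8}$$

Next we compare $\nu$ with $\Pi^{(\chi)}$, whose density we denote by $p$. Let $\xi'$ have density proportional to $S(|y|)e^{-|y|^2/2}$. It is centred, and $\mathbb E|\xi'|^2\le Kd$. The density of $\nu$ is proportional to

$$\mathbb E\sqrt{p(x)\,p(x+\xi')} .$$

This function has integral at most one, by Cauchy–Schwarz. It is at least $e^{-K\varepsilon d/2}p(x)$, by Jensen's inequality and $\nabla^2f_\chi\preceq2\varepsilon\mathbb I$. Therefore

$$\nu\ge e^{-K\varepsilon d/2}\,\Pi^{(\chi)},\qquad \|\nu-\Pi^{(\chi)}\|_{\rm TV}\lesssim\varepsilon d .\tag{4.9}$$

*Step 3: entropy contraction.* Apply Proposition 4.1 with $\phi=f_\chi/2$ and $m=\lambda/2$. By the chain rule, it states that for $F\ge0$ of finite entropy,

$$\frac m{1+m}\operatorname{Ent}_{P^0}F\le\mathbb E_{P^0}\operatorname{Ent}_{P^0}(F\mid x)+\mathbb E_{P^0}\operatorname{Ent}_{P^0}(F\mid z),$$

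where $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

We transfer this to $P$ by the argument of Holley and Stroock [HS87]. Each of the three entropies is the infimum of $\int(F\log(F/G)-F+G)\,dP^0$ over positive functions $G$. These are taken to be constants, functions of $x$, and functions of $z$, respectively. The integrand is non-negative, and $dP/dP^0$ varies by a factor of at most $K$. So the inequality holds for $P$ with constant

$$\omega=\frac m{K(1+m)}\asymp\frac\varepsilon\kappa .$$

Let $H_k=\mathrm{KL}(\mu_k\|\nu)$. The measure $Q(dx,dz)=\mu_k(dx)\hat J_x(dz)$ has marginals $\mu_k$ and $\mu_{k+1}$, and $\mathrm{KL}(Q\|P)=H_k+e_k$. If $H_k$ is finite, taking $F=dQ/dP$ gives $H_k+H_{k+1}\le(2-\omega)(H_k+e_k)$. Thus

$$H_{k+1}\le(1-\omega)H_k+2e_k .\tag{4.10}$$

To start the recursion, note that $\mu_1\le C\,\Pi_{x_0}$ and $\pi_{x_0}\le1$. Strong convexity gives

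$$-\log p\le\frac{|\nabla f_\chi|^2}{2\lambda}+\frac d2\log\frac{2\pi}\lambda,\qquad |\nabla f_\chi|^2\lesssim q+\varepsilon .$$

With (4.9), Lemma 4.2(b) and $1/\lambda\le d^2$, this yields $H_1\lesssim d^2$. By (4.8) and (4.10),

$$H_k\lesssim(1-\omega)^{k-1}d^2+\kappa\varepsilon d .$$

Since $\kappa\varepsilon d\ge1/d$, we have $H_k\lesssim\mathcal E^2$ for $k\ge C\lambda^{-1}\log d$. Pinsker's inequality and (4.9) prove property 2. Letting $k\to\infty$ gives $\|\hat\nu-\Pi^{(\chi)}\|_{\rm TV}\lesssim\mathcal E$.

*Step 4: holding times.* Let $S_0=\mathbb E\,S(|\xi|)$. For $q\le1$, (4.5), Lemma 4.2(b) and Pinsker's inequality give $|\bar a-S_0|\lesssim\sqrt{\varepsilon d}+\sqrt q$. By (4.7),

$$\hat\nu\big(|S_0/\bar a-1|\big)\lesssim\mathcal E .$$

A finite measure $\mu$ is invariant for the original chain exactly when $\bar a\mu$ is invariant for $\hat J$. Hence $\hat\Pi\propto\hat\nu/\bar a$ is its unique invariant probability measure, and $\|\hat\Pi-\hat\nu\|_{\rm TV}\lesssim\mathcal E$. The original chain is aperiodic and inherits Harris recurrence from $\hat J$. It therefore converges from every state, which proves property 1. ∎

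### 4.3. Expanding the Acceptance Probability

The next lemma reduces (H2) to a comparison with a noise variable whose law depends only on the step length.

**Lemma 4.4.** *Let $W_*\sim\mathcal N(w\sigma^2,\sigma^2)$ with $\sigma\gtrsim1$. For $d/2\le s^2\le2d$, let $W_s$ be a random variable with a density that depends measurably on $s$ and not on $x$. Put*

$$\alpha_s(t)=\mathbb E\,\alpha(t+W_s),\qquad \delta(s)=d^{-1/2}+|s^2/d-1| .$$

*Suppose that*

*(R1) $\alpha_*(0)\gtrsim1$ and $\alpha_s(0)\gtrsim1$;*

*(R2) $\sup_t\big|\alpha_s'(t)-\alpha_s(0)\,\alpha_*'(t)/\alpha_*(0)\big|\lesssim\delta(s)$;*

*(R3) for some $j\in\{0,1\}$ and all $x$ with $q\le\sqrt d$,*

$$\big\|(a(x,z)-\alpha_s(B_j))\mathbf 1_{\mathcal G}\big\|_2\lesssim\varepsilon\sqrt d+(\sqrt q+q)/d .$$

*Then (H2) holds with $\chi=\chi_w(\sigma)$. Given (R1), condition (R2) holds whenever the Kolmogorov distance between $W_s$ and $W_*$ is $\mathcal O(\delta(s))$.*

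**Proof.** Write $B=B_j$ and $t_0=\mathbb EB$. Take $S(s)=\alpha_s(0)$ on $\mathcal G$ and $S(s)=1$ elsewhere, and let $c_x=\alpha_*(t_0)/\alpha_*(0)$. Lemma 4.2 gives

$$|t_0|\lesssim\sqrt{\varepsilon q}+\varepsilon d\lesssim\sqrt{\varepsilon d},\qquad \|B-t_0\|_4\lesssim\sqrt\varepsilon,\qquad \|\delta(s)\|_4\lesssim d^{-1/2}.$$

Since $\alpha_*$ is $1$-Lipschitz, $|c_x-1|\lesssim\sqrt{\varepsilon d}$. The complement of $\mathcal G$ contributes at most $Ce^{-cd}\lesssim\varepsilon\sqrt d$ to the norm in (H2).

On $\mathcal G$, integrating (R2) from $0$ to $B$ gives

$$\big|\alpha_s(B)-S(s)\,\alpha_*(B)/\alpha_*(0)\big|\lesssim|B|\,\delta(s).$$

By Hölder's inequality and $d^{-2}\le\varepsilon\le d^{-1}$, the right side has $L^2$ norm

$$\lesssim(\sqrt\varepsilon+\sqrt{\varepsilon q}+\varepsilon d)/\sqrt d\lesssim\varepsilon\sqrt d+\sqrt q/d .$$

Next, $|\alpha_*''|\le1+1/\sigma$, so $\alpha_*'(t_0)=-\frac\chi2\alpha_*(t_0)+\mathcal O(|t_0|)$. Taylor's formula gives

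$$\big|\alpha_*(B)-\alpha_*(t_0)(1-\chi\rho/2)\big|\lesssim|B-t_0-\rho|+|t_0||B-t_0|+|B-t_0|^2 .$$

Each term on the right has $L^2$ norm $\lesssim\varepsilon\sqrt d$. This proves (H2).

For the last claim, the functions $\alpha$ and $\alpha'$ have total variation $1$ and $2$. Hence $\sup|\alpha_s-\alpha_*|$ and $\sup|\alpha_s'-\alpha_*'|$ are at most twice the Kolmogorov distance. ∎

### 4.4. Proofs of Theorems 3.3, 3.5 and 3.6

Put $y_i=\langle v_i-x-b,\Delta\rangle$, so that

$$-\ell_i=\langle b,\Delta\rangle+y_i-s^2/2 .\tag{4.11}$$

Conditionally on $\Delta$, Lemma 4.2(a) provides independent, identically distributed pairs $(\xi_i,\zeta_i)$ of real random variables with

$$y_i=s(\xi_i+\zeta_i),\qquad \xi_i\sim\mathcal N(0,1),\qquad \mathbb E\zeta_i=0,\qquad \|\zeta_i\|_4\lesssim\varepsilon .\tag{4.12}$$

Below, $\bar\xi$ and $\operatorname{var}(\xi)$ refer to these $n$ scalars. We verify (H1) and (H2) and apply Proposition 4.3.

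**Proof of Theorem 3.3(a).** By (4.11),

$$\hat A=B_0+\bar y+\tfrac12(\operatorname{var}(y)-s^2)=B_1+W',\qquad W'=\bar y+\tfrac12\big(\operatorname{var}(y)-\Delta^\top\Sigma\Delta\big).$$

Given $\Delta$, the variable $W'$ is a centred quadratic polynomial in a log-concave random vector. By (A3), $\Pr(W'\le0\mid\Delta)\ge c$. Thus $a\ge ce^{-|B_1|}$, and (H1) follows from Jensen's inequality and Lemma 4.2(c).

In Lemma 4.4, take $\sigma=d/\sqrt{2n}$, $w=0$, and

$$W_s=s\bar\xi+\tfrac{s^2}2(\operatorname{var}(\xi)-1).\tag{4.13}$$

The two summands are independent, and $(n-1)\operatorname{var}(\xi)$ is chi-squared with $n-1$ degrees of freedom. Each summand is non-positive with probability at least $1/2$. Hence $\alpha_s(0)\ge1/4$. Also $\alpha_*(0)\ge1/2$, so (R1) holds. For (R2) and (R3) we distinguish two cases.

*Case $3\le n\le d$.* A chi-squared density with $k\ge2$ degrees of freedom is bounded by $C/\sqrt k$. So the densities of $W_s$ and $W_*$ are bounded by $C\sqrt n/d\le Cd^{-1/2}$. Since $\int|\alpha'|=1$, the same bound holds for $|\alpha_s'|$ and $|\alpha_*'|$. This gives (R2).

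By Lemma 4.2(b) and Pinsker's inequality, the conditional laws of $(y_i)_i$ and $(s\xi_i)_i$ are within $\varepsilon\sqrt n\le\varepsilon\sqrt d$ in total variation. This gives (R3) with $j=0$.

*Case $n>d$.* The variance of $W_s$ is

$$\frac{s^2}n+\frac{s^4}{2(n-1)}=\sigma^2\big(1+\mathcal O(\delta(s))\big).$$

By the Berry–Esseen theorem, its Kolmogorov distance from $W_*$ is $\mathcal O(n^{-1/2}+\delta(s))=\mathcal O(\delta(s))$. This gives (R2).

Under (4.12), the difference $W'-W_s$ is a centred U-statistic of order two. Its kernel has $L^2$ norm $\lesssim\varepsilon(s+s^2)$. By (A4), on $\mathcal G$,

$$\mathbb E\big[|W'-W_s|\bigm|\Delta\big]\lesssim\varepsilon d/\sqrt n\le\varepsilon\sqrt d .\tag{4.14}$$

As $\alpha$ is $1$-Lipschitz, (R3) holds with $j=1$. ∎

**Proof of Theorem 3.3(b).** Now $n\asymp d^2$ and $\sigma\asymp1$. Formula (4.11) holds for $\ell(z)$ with

$$y_0=s^2-\langle b,\Delta\rangle=|Y|^2+\langle b,Y\rangle .$$

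The updating formulae for a weighted mean and variance give $\hat A=B_1+W'+D$, where $D=\mathsf D(y_0-\bar y,\operatorname{var}(y))$ and

$$\mathsf D(u,v)=\frac{wu}{n+w}+\frac w{2(n+w-1)}\Big(\frac{nu^2}{n+w}-v\Big).$$

For every $x$, (A4) gives $\mathbb E|W'|\lesssim(d+q)/\sqrt n$. Since $\mathbb Ey_0^2\lesssim d^2+q$, we also have $\mathbb E|D|\lesssim(d^2+q)/n$. Thus $\mathbb E|\hat A|\lesssim1+q/d$, and (H1) follows from $\bar a\ge e^{-\mathbb E|\hat A|}$.

In Lemma 4.4 we use the noise $W_s+D_s$, with $W_s$ from (4.13) and

$$D_s=\mathsf D\big(s^2-s\bar\xi,\ s^2\operatorname{var}(\xi)\big).$$

On $\mathcal G$, expanding $\mathsf D$ gives $\|D_s-ws^4/(2n)\|_2\lesssim1/d$. Also $ws^4/(2n)=w\sigma^2+\mathcal O(\delta(s))$. Jensen's inequality gives (R1).

By Chebyshev's inequality, $|D_s-w\sigma^2|\le C\delta(s)$ except with probability $\mathcal O(1/d)$. Combine this with the Berry–Esseen estimate above and the bounded density of $W_*$. The Kolmogorov distance between $W_s+D_s$ and $W_*$ is then $\mathcal O(\delta(s))$, which gives (R2).

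Finally,

$$|\mathsf D(u,v)-\mathsf D(u',v')|\lesssim n^{-1}\big(|u-u'|(1+|u|+|u'|)+|v-v'|\big).$$

On $\mathcal G$ with $q\le\sqrt d$, we have $|y_0|\lesssim d$. So (4.12) and Cauchy–Schwarz give

$$\mathbb E\big[|D-D_s|\bigm|\Delta\big]\lesssim|\langle b,\Delta\rangle|/d+\varepsilon .$$

Moreover, $\|\langle b,\Delta\rangle\|_2\le|b|^2+|b|\lesssim q+\sqrt q+\varepsilon\sqrt d$. Together with (4.14), this proves (R3) with $j=1$. ∎

**Proof of Theorem 3.5.** (i) By (4.11), $\hat A=B_0+W$, where $e^W=n^{-1}\sum_ie^{y_i-s^2/2}$. By (A2), $\mathbb E[e^{\beta y_i}\mid\Delta]\le e^{\beta^2s^2/2}$. For $\beta\in(0,1]$, subadditivity of $t\mapsto t^\beta$ gives

$$\mathbb E[e^{\beta W}\mid\Delta]\le\exp\big((1-\beta)(\log n-\beta s^2/2)\big).$$

Taking $\beta=1$ gives $\Pr(W\le\log2\mid\Delta)\ge1/2$. Hence $a\ge\frac14e^{-|B_0|}$, and (H1) follows.

Now take $\beta=1-\tau/2$. If $s^2\ge(1-\tau/2)d$, the right side is at most $e^{-\tau^2d/4}$. Markov's inequality then gives

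$$\Pr(W>-\tau^2d/8\mid\Delta)\le e^{-\tau^2d/8}.$$

For $q\le\sqrt d$, Lemma 4.2(d) now yields $\|1-a\|_2^2\le\Pr(\hat A>0)\le Ce^{-cd}$. Thus (H2) holds with $S=1$, $c_x=1$ and $\chi=0$.

(ii) Condition on $\Delta$, and let $\psi(t)=\log\mathbb Ee^{ty_1}$ and $u_i=e^{y_i-\psi(1)}$. Then $\hat\Lambda_{\rm IS}=\log(N_z/N_x)+\log\bar u$.

The number $\psi''(t)$ is the variance of $\langle\cdot,\Delta\rangle$ under $\Pi_{x+t\Delta}$, so it is at most $s^2$. Thus $\psi(t)-s^2t^2/2$ is concave and vanishes at zero. It follows that $\mathbb Eu_1^{1+\beta}\le e^{\beta(1+\beta)s^2/2}$.

Take $\beta=\tau/2$. If $s^2\le(1+\tau/2)d$, then (A4) gives

$$\mathbb E|\bar u-1|^{1+\beta}\lesssim\exp\big(\beta((1+\beta)s^2/2-\log n)\big)\le e^{-\tau^2d/5}.$$

For all $t$, we have $|\alpha(t+\log\bar u)-\alpha(t)|\le2|\bar u-1|$. Integrating over $\Delta$ and using Lemma 4.2(d) proves the claim. ∎

**Proof of Theorem 3.6.** By (4.11), $\hat A=B_0+\bar y+s^2/(2n)$. Since $n\asymp d$, we have $\mathbb E|\hat A|\lesssim1+q/d$, which gives (H1).

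In Lemma 4.4, take $w=1/2$, $\sigma^2=d/n$, and

$$W_s=s\bar\xi+\frac{s^2}{2n}\sim\mathcal N\Big(\frac{s^2}{2n},\frac{s^2}n\Big).$$

Jensen's inequality gives (R1). The variables $W_s$ and $W_*$ are Gaussian with variances of order one, and their parameters differ by $\mathcal O(\delta(s))$. This gives (R2). By (4.12), $\mathbb E[|\bar y-s\bar\xi|\mid\Delta]\lesssim\varepsilon$ on $\mathcal G$, which gives (R3) with $j=0$. Finally, $\chi_{1/2}=1$. ∎

### 4.5. Proof of Theorem 3.7

We keep $\gamma=1$. For $b\in\mathbb R^d$, take $f=-\langle b,\cdot\rangle$ and $g=2f$, so that $f_\chi=(2-\chi)f$. The vectors $\Delta,v_1-x,\dots,v_n-x$ are then independent with law $\mathcal N(b,\mathbb I)$. By (2.1), the acceptance probability is $\mathsf a=\alpha(\hat\Lambda)$. As a function of these vectors, it does not depend on $b$.

Put $U=\sum_i(v_i-x)$. One step multiplies $e^{-f_\chi}$ by

$$1+\mathbb E_b\big[\mathsf a\,(e^{-(2-\chi)\langle b,\Delta\rangle}-1)\big]=1+e^{-(n+1)|b|^2/2}\,\mathbb E_0\Big[\mathsf a\big(e^{\langle b,U+(\chi-1)\Delta\rangle}-e^{\langle b,U+\Delta\rangle}\big)\Big].$$

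The last expectation is smooth in $b$, and it is $o(|b|^2)$ by assumption. Its Laplacian at $b=0$ therefore vanishes. Since $\chi\ne2$, this says that

$$\mathbb E_0[\mathsf aX]=0,\qquad X=\langle U,\Delta\rangle+\tfrac\chi2|\Delta|^2 .$$

For $t=\chi/(2n)$, we conclude that

$$\mathbb E_0\mathsf a=\mathbb E_0[\mathsf a(1-tX)]\le\mathbb E_0e^{-tX}=\mathbb E_0e^{(nt^2-\chi t)|\Delta|^2/2}=\Big(1+\frac{\chi^2}{4n}\Big)^{-d/2}.$$

For the second claim, let $f$ and $g$ be any affine functions. Given $z$, the error $\hat\Lambda_{\rm P}-\log(N_z/N_x)$ has law $\mathcal N(s^2/(2n),s^2/n)$, which is symmetric in $x$ and $z$. For this noise, Gaussian integration gives the penalty identity $\alpha_s(t)=e^{-t}\alpha_s(-t)$ of [CD99]. Hence the chain is in detailed balance with $e^{-f}$, and the exponent is $1$.

For constant potentials, the acceptance rate is $\mathbb E\,2\Phi(-s/(2\sqrt n))$. The function $t\mapsto\Phi(-t)$ is convex and decreasing on $[0,\infty)$, and $\mathbb Es\le\sqrt d$. Jensen's inequality completes the proof. ∎

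## References

- [AFEB16] P. Alquier, N. Friel, R. Everitt and A. Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Stat. Comput.* 26 (2016).
- [ALZ24] F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- [BE65] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36 (1965).
- [BFB03] R. Ball, T. Fink and N. Bowler. Stochastic annealing. *Phys. Rev. Lett.* 91 (2003).
- [BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214 (2000).
- [CD99] D. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *J. Chem. Phys.* 110 (1999).
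- [CD18] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018).
- [CF05] J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14 (2005).
- [CP23] S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361 (2023).
- [CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).
- [HS87] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46 (1987).
- [KS26] R. Kutri and R. Scheichl. Fast-mixing Markov chains without gradients. arXiv:2606.27564.
- [Liu01] J. S. Liu. *Monte Carlo Strategies in Scientific Computing*. Springer, 2001.
- [LW17] D. Li and W. H. Wong. Mini-batch tempered MCMC. arXiv:1707.09705.
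- [Lyk+23] M. Lykkegaard, T. Dodwell, C. Fox, G. Mingas and R. Scheichl. Multilevel delayed acceptance MCMC. *SIAM/ASA J. Uncertain. Quantif.* 11 (2023).
- [MGM06] I. Murray, Z. Ghahramani and D. MacKay. MCMC for doubly-intractable distributions. *Proc. UAI* (2006).
- [MLR16] F. Medina-Aguayo, A. Lee and G. Roberts. Stability of noisy Metropolis–Hastings. *Stat. Comput.* 26 (2016).
- [MRS20] F. Medina-Aguayo, D. Rudolf and N. Schweizer. Perturbation bounds for Monte Carlo within Metropolis via restricted approximations. *Stochastic Process. Appl.* 130 (2020).
- [MT09] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
- [NR21] J. Negrea and J. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. *Adv. Appl. Probab.* 53 (2021).
- [RSQ24] D. Rudolf, A. Smith and M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251.
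- [Zan20] G. Zanella. Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.* 115 (2020).

## A. Standard Auxiliary Results

**(A1) Caffarelli's theorem** [Caf00, CP23]. If $\nabla^2V\preceq\beta\mathbb I$ and $\nabla^2V'\succeq\beta'\mathbb I$ with $\beta'>0$, then the optimal transport map from the probability density $e^{-V}$ to the probability density $e^{-V'}$ is $\sqrt{\beta/\beta'}$-Lipschitz.

**(A2) Gaussian inequalities** [BGL14]. Let $X$ be a $1$-Lipschitz image of a standard Gaussian vector. For locally Lipschitz $F$,

$$\operatorname{Var}F(X)\le\mathbb E|\nabla F(X)|^2,\qquad \|F(X)-\mathbb EF(X)\|_4\lesssim\big\||\nabla F(X)|\big\|_4 .$$

If $F$ is $1$-Lipschitz, then $\mathbb Ee^{t(F(X)-\mathbb EF(X))}\le e^{t^2/2}$. If $\mu$ has density $u$ with respect to the standard Gaussian measure, then its relative entropy is at most $\frac12\mu(|\nabla\log u|^2)$.

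**(A3) Polynomials of log-concave vectors** [CW01]. A polynomial $W$ of degree at most two in a log-concave random vector satisfies $\|W\|_2\le C\|W\|_1$, with $C$ universal. If $\mathbb EW=0$, then $\frac12\|W\|_1=\mathbb EW_-\le\|W\|_2\Pr(W\le0)^{1/2}$. Hence $\Pr(W\le0)\ge1/(4C^2)$.

**(A4) Averages.** A U-statistic of order two in $n$ independent, identically distributed variables has variance at most $2/n$ times that of its kernel. For independent centred $X_i$ and $1\le p\le2$, we have $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ [BE65].
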